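\documentclass[a4paper, 11pt]{article}
\usepackage{amsmath, amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newcommand{\Top}{\operatorname{top}}

\title{A Note on Multicampaign Assignment with Identical Customers:
A Complexity Threshold at Exponential Response Suppression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multicampaign assignment distributes simultaneous marketing campaigns among customers whose
response weakens as they receive more recommendations. Kim and Yoon proved it NP-complete by
giving the customers different preferences and different, nonmonotone response suppression
functions. We study how much of this hardness remains when all customers are identical.
The problem is strongly NP-complete even when every preference is 1 and all customers share one
linear decreasing response function. For a fixed nonincreasing function $r$, the complexity
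depends on the decrements $r(h)-r(h+1)$. If they are eventually nonincreasing and at least
$\exp(-h^{1-\varepsilon})$ for some $\varepsilon>0$, the problem is strongly NP-hard.
If they eventually shrink by a constant factor at every step, an optimal assignment can be found
with polynomially many arithmetic operations, for any number of campaigns.
In the family $r(h)=\exp(-\lambda(h-1)^a)$, identical customers are therefore hard for $0<a<1$
and tractable for $a\ge1$, which includes the Gaussian.\\
{\bf Keywords}: Multicampaign assignment, identical customers, strong NP-hardness,
dynamic programming.
\end{abstract}

\section{Introduction}
A firm that runs many campaigns at once has to decide which customers receive which of them.
The decisions interact, because each further recommendation makes a customer less responsive
to all the others. The {\em multicampaign assignment problem} (MCAP) of Kim and Moon \cite{KM06}
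models this effect by a response suppression function. It asks for the most effective assignment
in which the size of each campaign lies between given bounds. Dynamic programming solves it in
time exponential in the number of campaigns \cite{KM06}, and larger instances have been treated
by heuristics \cite{DehC08,KM06,KYM08}.

Kim and Yoon \cite{KY09} proved that MCAP is NP-complete. Their reduction stores a Boolean
formula in the differences between customers. The preferences record which literals occur in
which clauses, and each customer responds only to one prescribed number of recommendations.
This suggests that personalization is the source of the difficulty. Results on binary matrices
point the same way. Optimizing a sum of functions of the row and column sums is polynomial when
all rows share one function and all columns share one function \cite{KO21}, and Onn \cite{Onn26}
recently showed that it is NP-hard when the functions may differ. In that problem the value of a
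row depends only on its size, so these results do not cover campaigns of different weights.
To our knowledge, the complexity of MCAP with identical customers has not been determined.

In this paper, we show how far the theorem of \cite{KY09} extends to identical customers.
An instance then consists of the number of customers, one response function, and a weight and
bounds for each campaign. We prove three results.
\begin{itemize}
\item The problem is strongly NP-complete for a linear decreasing response function, with or
without lower bounds (Theorem~\ref{thm:lin}).
\item With lower bounds, it is strongly NP-hard for every fixed function whose decrements are
eventually nonincreasing and at least $\exp(-h^{1-\varepsilon})$ (Theorem~\ref{thm:gentle}).
An example is $r(h)=1/h$, for which the objective is a sum of averages.
\item It is tractable for every fixed nonincreasing function whose decrements eventually shrink
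by a constant factor at every step (Theorem~\ref{thm:alg}). Exponential and Gaussian functions
are of this kind. The number of campaigns, the weights, and the bounds are unrestricted.
\end{itemize}
For hardness, we choose the campaign weights so that an optimal assignment has to give the
identical customers different roles. For the algorithm, we show that some optimal assignment can
be split recursively into pieces whose capacity constraints have short descriptions.

Section~\ref{sec:pre} recalls the model and its known tractable cases.
Section~\ref{sec:id} defines the version with identical customers.
The hardness results are in Section~\ref{sec:hard}, the algorithm is in Section~\ref{sec:alg},
and Section~\ref{sec:con} concludes.

\section{Preliminaries\label{sec:pre}}
\subsection{Multicampaign Assignment}
We follow the notation of \cite{KY09}. There are $n$ customers and $k$ campaigns.

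\noindent
{\bf Input}: Campaign $j$ has a positive integer weight $w_j$. Customer $i$ has a nonnegative
integer preference $p_{ij}$ for campaign $j$, and a response suppression function $r_i$ with
values in $[0,1]$.

\noindent
{\bf Constraints}: Campaign $j$ goes to at least $b_j$ and at most $b^j$ customers. We may
assume $0\le b_j\le b^j\le n$. The bounds form the integer vectors $\boldsymbol{b_*}$ and
$\boldsymbol{b^*}$.

\noindent
{\bf Output}: An $n\times k$ binary matrix $M$. We identify row $i$ with the set $S_i$ of
campaigns assigned to customer $i$. Its {\em size} is $h_i=|S_i|$. The sum of column $j$ is
written $c_j$, and $M$ is {\em feasible} if $b_j\le c_j\le b^j$ for all $j$.

\noindent
{\bf Objective}: Maximize the fitness
$F(M)=\sum_{i=1}^n r_i(h_i)\sum_{j\in S_i}w_jp_{ij}$ over feasible matrices.
In the decision version, the values $r_i(1),\ldots,r_i(k)$ and a threshold $t$ are given as
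rationals, and we ask whether some feasible $M$ has $F(M)\ge t$.

\subsection{Known Tractable Cases}
MCAP is polynomial when $k$ is fixed \cite{KM06}, when the response functions are constant, and
when there are no bounds \cite{KY09}. For identical customers, two more cases follow from work
on other problems.
\begin{itemize}
\item If all products $w_jp_{ij}$ are equal and $\boldsymbol{b_*}=\boldsymbol{b^*}$, then after
transposition MCAP is the uniform column sum problem, which Onn \cite{Onn21} solved in
polynomial time.
\item If each campaign goes to exactly one customer, MCAP is a partitioning problem of the type
studied by Chakravarty, Orlin, and Rothblum \cite{COR85}. Some optimal partition consists of
consecutive blocks of the sorted campaigns, and dynamic programming finds it.
\end{itemize}
Hard instances with identical customers must therefore use both unequal campaigns and campaigns
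that go to several customers.

\section{Multicampaign Assignment with Identical Customers\label{sec:id}}
The customers are {\em identical} if they have the same preferences and the same function $r$.
We absorb the common preferences into the weights, which may then be zero. Writing
$w(S)=\sum_{j\in S}w_j$, we have
$$F(M)=\sum_{i=1}^n r(h_i)\,w(S_i).$$

\subsection{Steep and Gentle Response Suppression Functions}
From now on, $r$ is nonincreasing on the positive integers. The value $r(0)$ does not affect the
fitness. For $h\ge1$, let $\delta_h=r(h)-r(h+1)\ge0$.

\begin{Def}
The function $r$ is {\em steep} if there is a constant $\rho<1$ such that
$\delta_{h+1}\le\rho\,\delta_h$ for all large $h$.
It is {\em gentle} if there are constants $h_0\ge1$, $\kappa>0$, and $0<\varepsilon<1$ such that
$\delta_h>0$ for $h\ge h_0$ and
\begin{equation}\label{eq:gentle}
\sum_{h=h_0}^{H}\left|\ln\frac{\delta_{h+1}}{\delta_h}\right|\le\kappa H^{1-\varepsilon}
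\qquad\text{for all }H\ge h_0.
\end{equation}
\end{Def}

If the decrements are eventually nonincreasing, the sum in (\ref{eq:gentle}) telescopes.
Such a function is gentle exactly when, for some $\varepsilon>0$, we have
$\delta_h\ge\exp(-h^{1-\varepsilon})$ for all large $h$.

\subsection{Formal Definition}
Natural response functions, such as the Gaussians of \cite{DehC08}, take irrational values.
To treat hardness and tractability in one model, we put the required accuracy in the input.

\begin{Def}
For a fixed function $r$, the problem {\em IMCAP}$(r)$ is as follows. Given $n$ and $L$ in unary,
and the vectors $\boldsymbol{w},\boldsymbol{b_*},\boldsymbol{b^*}$, find a feasible matrix for
$n$ identical customers whose fitness is within $2^{-L}$ of the maximum.
\end{Def}

Hardness of IMCAP$(r)$ implies hardness of exact optimization. We call $r$
{\em efficiently computable} if $r(h)$ can be computed to $L$ bits in time polynomial in $h+L$.

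\section{Computational Complexity for Identical Customers\label{sec:hard}}
\subsection{Linear Response Suppression}
When $r$ is linear and decreasing and the column sums are prescribed, maximizing $F$ amounts to
minimizing
$$C(M)=\sum_{i=1}^n h_i\,w(S_i).$$
We show that this is hard. The proof uses two familiar ideas. One is to force the structure of a
solution through an inequality that must hold with equality, as Deza et al.\ \cite{DLMO18} do for
hypergraph degree sequences. The other is to express an exact cover by degree constraints, as for
general factors \cite{Cor88}. The new step is to obtain the incidence structure from the campaign
weights and capacities alone.

\begin{Thm}\label{thm:lin}
{\em MCAP} is strongly NP-complete even when $p_{ij}=1$ for all $i,j$ and all customers share one
response function that is linear and decreasing on $\{1,\ldots,k\}$. This holds both for
$\boldsymbol{b_*}=\boldsymbol{b^*}$ and for $\boldsymbol{b_*}=\boldsymbol{0}$.
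\end{Thm}

\noindent{\sc Proof}:
Membership in NP is clear. We reduce from 3-dimensional matching \cite{GJ79}. We are given
disjoint sets $X,Y,Z$ of size $q$ and $m$ triples in $X\times Y\times Z$, and we ask for a
perfect matching, that is, $q$ disjoint triples. We may assume that each element $e$ lies in
$\deg(e)\ge1$ triples.

There are $n=3q+m$ customers and $n$ {\em roles}, one for each element and each triple.
Number the roles $1,\ldots,n$, with $Z$ first, the triples next, and $X\cup Y$ last. Put
$$s_v=2n+3m+2v\qquad(v=1,\ldots,n).$$
The customer in role $v$ will receive $s_v$ or $s_v+1$ campaigns. Put $d_v=0$ if $v\in Z$,
$d_v=1$ if $v$ is a triple, and $d_v=\deg(v)-1$ if $v\in X\cup Y$.

Each campaign $j$ has a capacity $b_j=b^j$ and an auxiliary {\em window} $[\alpha_j,\beta_j]$
with integer endpoints, from which its weight will be computed. There are three kinds of
campaigns.
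\begin{itemize}
\item[--] {\em Rulers.} For each $v=1,\ldots,n-1$ there are two rulers of capacity $v$, with
right endpoints $s_v+1$ and $s_v+2$. Thus every integer in $[s_1+1,s_n]$ is the right endpoint
of exactly one ruler. The left endpoints are negative and are fixed below.
\item[--] {\em Links.} For each triple $u$ and each of its elements $e$, one link joins the roles
$u$ and $e$. Its capacity is $|u-e|$. Its window is $[s_e+1,s_u+1]$ if $e\in Z$, and $[s_u,s_e]$
if $e\in X\cup Y$.
\item[--] {\em Fillers.} Let $g_v$ be the number of links that join a role below $v$ to a role
above $v$. Role $v$ has $s_v-2(n-v)-g_v-d_v$ fillers, each with capacity 1 and window
$[s_v,s_v+1]$. This number is positive because $g_v+d_v\le3m$.
\end{itemize}
This determines $k$, which is polynomial in $q+m$. Role $n$ has $s_n-d_n$ fillers and $d_n+1$
links, so $k\ge s_n+1$. In particular, all endpoints fixed so far lie in $[0,k]$.

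Write $x^+=\max\{x,0\}$ and $\Delta^2f(h)=f(h+1)-2f(h)+f(h-1)$. Let $\mu=5k^3$ and
$\pi_j(h)=(h-\alpha_j)(\beta_j-h)$, and define
$$G(h)=\mu h^2-h^3-\sum_{j\text{ link or filler}}\pi_j(h)^+
+\sum_{j\text{ ruler}}\bigl((\beta_j-h)^+\bigr)^2 .$$
For $0\le h\le k$ we have $|G(h)-\mu h^2|\le2k^3$. Hence
$2k^3\le\Delta^2G(h)\le18k^3$ for $1\le h\le k-1$. We finish the construction by setting
$$\alpha_j=\beta_j-\Delta^2G(\beta_j)\ \text{ for each ruler},\qquad
w_j=\mu-\alpha_j-\beta_j\ \text{ for each campaign}.$$
The rulers have $\alpha_j<0$, and all weights are integers in $[1,23k^3]$.

Call a set $S$ of $h$ campaigns {\em regular} if $s_1\le h\le s_n+1$, it contains every $j$ with
$\alpha_j<h<\beta_j$, and it contains no $j$ with $h\notin[\alpha_j,\beta_j]$.

\medskip\noindent
{\bf Property 1} There is an integer $C^*$, computable in polynomial time, such that every
feasible $M$ has $C(M)\ge C^*$, with equality if and only if all its rows are regular.

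\smallskip
For a ruler $j$ and $h\ge0$, we have $h-\alpha_j>0$, and so
$$\pi_j(h)^+=\Delta^2G(\beta_j)\,(\beta_j-h)^+-\bigl((\beta_j-h)^+\bigr)^2 .$$
Therefore the function $V(h)=\mu h^2-h^3-\sum_{j=1}^k\pi_j(h)^+$ satisfies
$$V(h)=G(h)-\sum_{\beta=s_1+1}^{s_n}\Delta^2G(\beta)\,(\beta-h)^+ .$$
The second difference of $h\mapsto(\beta-h)^+$ is 1 at $\beta$ and 0 elsewhere. So
$\Delta^2V(h)=0$ for $s_1+1\le h\le s_n$, and $\Delta^2V(h)>0$ for the other $h$ in $[1,k-1]$.
It follows that $V(h)=A_0+A_1h$ on $[s_1,s_n+1]$ for some integers $A_0,A_1$, and that
$V(h)>A_0+A_1h$ at the other integers of $[0,k]$.

For any set $S$ of $h$ campaigns, expanding $\pi_j$ gives
\begin{equation}\label{eq:row}
h\,w(S)+\sum_{j\in S}\alpha_j\beta_j=\mu h^2-h^3-\sum_{j\in S}\pi_j(h)\ \ge\ V(h)\ \ge\ A_0+A_1h .
\end{equation}
The value $\pi_j(h)$ is positive in the interior of the window, zero at its endpoints, and
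negative outside. Hence both inequalities are tight exactly when $S$ is regular.
Summing (\ref{eq:row}) over the rows proves Property~1 with
$C^*=nA_0+\sum_jb_j(A_1-\alpha_j\beta_j)$.

\medskip\noindent
{\bf Property 2} If some feasible matrix has only regular rows, there is a perfect matching.

\smallskip
Sort the rows by size. For $1\le v<n$, consider the rows of size at most $s_v+1$.
The ruler ending at $s_v+1$ occurs only in such rows, so there are at least $v$ of them.
The ruler ending at $s_v+2$ occurs in all of them, so there are at most $v$.
Thus row $v$ has size $s_v+\sigma_v$ with $\sigma_v\in\{0,1\}$, for every $v=1,\ldots,n$.
Regularity and the capacities now imply the following.
\begin{itemize}
\item[(i)] The two rulers of capacity $v$ occur exactly in rows $1,\ldots,v$.
\item[(ii)] The fillers of role $v$ occur exactly in row $v$.
\item[(iii)] A link joining $v<v'$ occurs in all rows strictly between $v$ and $v'$, in exactly
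one of the rows $v$ and $v'$, and nowhere else.
\end{itemize}
In (iii), say that the end row containing the link {\em holds} it. By the choice of the number of
fillers, row $v$ holds exactly $d_v+\sigma_v$ links.

Let $u$ be a triple. If $\sigma_u=0$, its size is interior to the window of its $Z$-link, so it
holds that link and no other. If $\sigma_u=1$, its size is interior to the windows of its
$X$-link and $Y$-link, so it holds those two and no other. Call $u$ {\em chosen} if $\sigma_u=1$.

An element $e\in X\cup Y$ holds the links from the unchosen triples that contain it.
If $\sigma_e=1$, it would hold $\deg(e)\ge1$ links, although $s_e+1$ is outside their windows.
So $\sigma_e=0$, it holds $\deg(e)-1$ links, and exactly one chosen triple contains $e$.
In particular, there are $q$ chosen triples. An element $e\in Z$ holds the links from the chosen
triples that contain it, and there are $\sigma_e\le1$ of these. Hence the chosen triples are
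disjoint, which proves Property~2.

\medskip\noindent
{\bf Property 3} If there is a perfect matching, some feasible matrix has only regular rows.

\smallskip
Place the campaigns according to (i)--(iii). Let each triple of the matching hold its $X$-link
and $Y$-link, let each other triple hold its $Z$-link, and let the elements hold the remaining
links. The matrix is feasible. Row $v$ has size $s_v+1$ if $v\in Z$ or $v$ is a triple of the
matching, and size $s_v$ otherwise.

We check regularity for each kind of campaign. A ruler of capacity $v$ has its right endpoint in
$\{s_v+1,s_v+2\}$. The rows containing it have size at most $s_v+1$, and the others have size at
least $s_v+2$. The window of a filler has no interior integer and contains the size of its row.
For a link joining $v<v'$, the rows between $v$ and $v'$ have sizes interior to its window, and
the rows before $v$ or after $v'$ have sizes outside it. The size of its element row is an
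endpoint of the window. The size of its triple row is interior if that row holds the link, and is
an endpoint otherwise. This proves Property~3.

\medskip
Consequently, a perfect matching exists if and only if $\min C(M)=C^*$. Let $R=nk\sum_jw_j$.
Every matrix has $0\le C(M)\le R$, and feasible matrices exist, so $C^*\le R$.
Take $r(h)=1-(h-1)/R$ for $1\le h\le k$. Then
$$R\cdot F(M)=(R+1)\sum_jw_jc_j-C(M).$$
Define $t$ by $Rt=(R+1)\sum_jw_jb^j-C^*$. A feasible matrix with $F(M)\ge t$ exists if and only
if a perfect matching exists. This remains true if the lower bounds are replaced by zero, because
a matrix with some $c_j<b^j$ has $R\cdot F(M)\le(R+1)(\sum_jw_jb^j-1)<Rt$.
All integers in the instance, including numerators and denominators, are polynomially bounded.\\
Q.E.D.

\subsection{Gentle Response Suppression}
A gentle function is almost linear on some long interval of polynomially bounded integers.
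We move the preceding instance into such an interval.

\begin{Thm}\label{thm:gentle}
For every fixed gentle function $r$, {\em IMCAP}$(r)$ is NP-hard under polynomial-time Turing
reductions, even when $\boldsymbol{b_*}=\boldsymbol{b^*}$ and the weights are positive and
polynomially bounded.
\end{Thm}

\noindent{\sc Proof}:
Start from the instance of Theorem~\ref{thm:lin} with $\boldsymbol{b_*}=\boldsymbol{b^*}$.
For $N\ge h_0$, form an instance $I_N$ by multiplying its weights by $N$ and adding $N$ campaigns
of weight 1 that must go to all $n$ customers. The feasible matrices of $I_N$ correspond to the
feasible matrices $M$ of the original instance, and have fitness
$$F_N(M)=N\sum_{i=1}^n r(N+h_i)\bigl(1+w(S_i)\bigr).$$

Let $\eta=1/\bigl(4nk(1+\sum_jw_j)\bigr)$. Choose a polynomially bounded integer $H$ with
$$H\ge2(h_0+k),\qquad 2k\kappa H^{-\varepsilon}\le\eta/2,\qquad
\delta_{h_0}\exp(-\kappa H^{1-\varepsilon})>2^{1-H}.$$
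The interval $[h_0,H]$ contains at least $H/(2k)$ disjoint blocks of $k$ consecutive integers.
One of them, say $N,\ldots,N+k-1$, contributes at most $\eta/2$ to the sum in (\ref{eq:gentle}).
For this $N$ we have $|\delta_{N+h}-\delta_N|\le\eta\,\delta_N$ for $0\le h<k$. Thus
$$r(N+h)=r(N)-\delta_N(h+\xi_h),\qquad|\xi_h|\le\eta k\qquad(0\le h\le k).$$
The sums $\sum_ih_i$ and $\sum_iw(S_i)$ are the same for all feasible matrices. So, for a number
$F_0$ that does not depend on $M$,
$$F_N(M)=F_0-N\delta_N\Bigl(C(M)+\sum_{i=1}^n\xi_{h_i}\bigl(1+w(S_i)\bigr)\Bigr).$$
The last sum has absolute value at most $1/4$, and $C(M)$ is an integer. Hence a matrix that does
not minimize $C$ has fitness at least $N\delta_N/2$ below the maximum. By (\ref{eq:gentle}),
$\delta_N\ge\delta_{h_0}\exp(-\kappa H^{1-\varepsilon})$, so this loss exceeds $2^{-H}$.

We solve $I_N$ with accuracy $L=H$ for every $N\in[h_0,H]$. At least one of the returned matrices
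minimizes $C$. A perfect matching exists if and only if one of them has $C(M)=C^*$.\\
Q.E.D.

\section{Optimal Algorithm for Steep Response Suppression\label{sec:alg}}
We now show that the hardness does not extend to steep functions unless P${}={}$NP.

\begin{Thm}\label{thm:alg}
Let $K$ be a positive integer, and let $r$ be nonincreasing with
\begin{equation}\label{eq:steep}
\delta_{h+1}\le\frac{K}{K+2}\,\delta_h\qquad\text{for }K\le h\le k-2.
\end{equation}
For identical customers and arbitrary weights and bounds, an optimal matrix can be found with
$(nk)^{O(K)}$ arithmetic operations and comparisons. For every fixed function $r$ that is steep
and efficiently computable, {\em IMCAP}$(r)$ is solvable in polynomial time.
\end{Thm}

The proof occupies Sections~\ref{sec:struct}--\ref{sec:dp}.

\subsection{Structure of an Optimal Matrix\label{sec:struct}}
Number the campaigns so that $w_1\le\cdots\le w_k$. Let $\Top(S)$ consist of the $K$ largest
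members of $S$, or of all its members if $|S|\le K$.

Among the optimal matrices with $h_1\le\cdots\le h_n$, keep those that maximize $\sum_ih_i^2$.
Among these, let $M^*$ maximize $\Phi=\sum_i(n+1-i)\sum_{j\in S_i}j$.
Below, $S_i$, $h_i$, and $c_j$ refer to $M^*$.

\medskip\noindent
{\bf Property 4} If $i<i'$, $j\in S_i\setminus S_{i'}$, and $g\in S_{i'}\setminus S_i$,
then $g<j$.

\smallskip
Otherwise, exchange $j$ and $g$ between the two rows. All row and column sums are preserved,
the fitness changes by $(r(h_i)-r(h_{i'}))(w_g-w_j)\ge0$, and $\Phi$ increases.
This contradicts the choice of $M^*$.

\medskip\noindent
{\bf Property 5} If $j\in S_i$, $g\notin S_i$, $c_j>b_j$, and $c_g<b^g$, then $g<j$.

\smallskip
Otherwise, replace $j$ by $g$ in row $i$. The matrix stays feasible, the sizes are unchanged,
the fitness does not decrease, and $\Phi$ increases.

\medskip\noindent
{\bf Property 6} If $i<i'$, then $S_i\setminus S_{i'}\subseteq\Top(S_i)$.

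\smallskip
Suppose that $j\in S_i\setminus S_{i'}$ and $j\notin\Top(S_i)$. Put $h=h_i$, $x=h_{i'}-h_i\ge0$,
and $W=w(S_i)-w_j$. Then $h-1\ge K$, $h+x\le k-1$, and $W\ge Kw_j$.
The set $S_{i'}\setminus S_i$ has $x$ more members than $S_i\setminus S_{i'}$. By Property~4,
none of them is heavier than any member of $S_i\setminus S_{i'}$. Hence
$$w(S_{i'})\le w(S_i)+xw_j=W+(x+1)w_j .$$
Move $j$ from row $i$ to row $i'$. The column sums are preserved, and the fitness changes by
$$\Gamma=\delta_{h-1}W-\delta_{h+x}\,w(S_{i'})-(\delta_h+\cdots+\delta_{h+x})\,w_j .$$
Let $\rho=K/(K+2)$ and $T=\rho+\cdots+\rho^{x+1}=\frac K2(1-\rho^{x+1})$.
Using (\ref{eq:steep}) and $(x+1)\rho^{x+1}\le T$, we get
$$\Gamma\ge\delta_{h-1}\bigl((1-\rho^{x+1})W-2Tw_j\bigr)
=\delta_{h-1}(1-\rho^{x+1})(W-Kw_j)\ge0 .$$
The move increases $\sum_ih_i^2$ by $2x+2$. After the rows are sorted again, this contradicts the
choice of $M^*$.

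\subsection{Segments and Their Capacity Constraints\label{sec:seg}}
By Property~6, at most $K$ campaigns of a row are missing from later rows. Even so, many campaigns
may have been used and dropped before a given row, and a row-by-row dynamic program would have to
remember all their counts. We instead split the rows recursively, following the Cartesian tree
\cite{Vui80} of the lightest dropped campaign.

Add two auxiliary rows $S_0=\emptyset$ and $S_{n+1}=\{1,\ldots,k\}$, which are not counted in the
column sums. For $0\le i\le n+1$, let $\ell(i)$ be the smallest campaign that occurs in a row
before $i$ but not in $S_i$. If there is none, let $\ell(i)=k+1$.

A pair $(u,v)$ with $0\le u<v\le n+1$ has {\em level} $\tau=\min\{\ell(u),\ell(v)\}$ and
{\em inner rows} $u+1,\ldots,v-1$. It is a {\em segment} if $\ell(i)\le\tau$ for every inner row
$i$. The pair $(0,n+1)$ is a segment of level $k+1$. If a segment has inner rows, choose one, $i$,
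that maximizes $\ell(i)$. Then $(u,i)$ and $(i,v)$ are segments of level $\ell(i)\le\tau$.
We call them its {\em children}.

A campaign $j$ is {\em closed} in a segment $(u,v)$ of level $\tau$ if $j<\tau$, it occurs in no
row up to $u$, and it occurs in every row from $v$ on. Define
$$J_j(v)=\bigl[\,b_j-(n+1-v),\ b^j-(n+1-v)\,\bigr].$$
The {\em box} $Q(u,v)$ of the segment is a product of $k$ intervals. Its $j$th factor is $J_j(v)$
if $j$ is closed. Otherwise the factor is a single point, the number of inner rows containing $j$.
The column sums of the inner rows always lie in $Q(u,v)$. In $(0,n+1)$ every campaign is closed,
so $Q(0,n+1)=\prod_j[b_j,b^j]$.

Write $\chi(S)$ for the incidence vector of $S$. Boxes are added as sets of vectors.

\medskip\noindent
{\bf Property 7} If $(u,i)$ and $(i,v)$ are the children of $(u,v)$, then
$Q(u,i)+\chi(S_i)+Q(i,v)\subseteq Q(u,v)$.

\smallskip
Consider coordinate $j$. A campaign that is closed in a child is closed in $(u,v)$.
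If $j$ is closed in $(u,i)$, it occurs in all rows from $i$ on and is not closed in $(i,v)$.
The left side is then $J_j(i)+1+(v-i-1)=J_j(v)$.
If $j$ is closed in $(i,v)$, it occurs in no row up to $i$ and is not closed in $(u,i)$.
The left side is then $0+0+J_j(v)$.
If $j$ is closed in neither child, the left side is the number of inner rows of $(u,v)$ that
contain $j$, which lies in the $j$th factor of $Q(u,v)$. This proves Property~7.

\medskip
We next list all possible boxes without knowing $M^*$. For $0\le i\le n+1$ and $1\le\nu\le k+1$,
put
$$B(i,\nu)=\{j: b_j\ge n+1-i\}\ \cup\ \{j\ge\nu: b^j\ge n+1-i\}.$$
For $u<v$ and $\tau,\nu,\nu'\in\{1,\ldots,k+1\}$, consider the box whose $j$th factor is
\begin{equation}\label{eq:box}
\begin{cases}
\{v-u-1\}&\text{if }j<\tau\text{ and }j\in B(u,\nu),\\
J_j(v)&\text{if }j<\tau\text{ and }j\in B(v,\nu')\setminus B(u,\nu),\\
\{0\}&\text{otherwise.}
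\end{cases}
\end{equation}
Let $\mathcal Q(u,v)$ be the family of all boxes obtained from these by changing at most $3K$
factors, where the new $j$th factor is $J_j(v)$ or one of $\{0\},\ldots,\{n\}$.
This family has at most $(k+1)^3(1+k(n+2))^{3K}$ members and can be listed from the input.

\medskip\noindent
{\bf Property 8} Every segment $(u,v)$ has $Q(u,v)\in\mathcal Q(u,v)$.

\smallskip
Let $\tau$ be its level. If $\tau\le k$, let $f$ be the first row containing $\tau$.
Campaign $\tau$ is missing from a later row, so $\tau\in\Top(S_f)$ by Property~6.
If $\tau=k+1$, let $f=0$. Put
$$E=\Top(S_u)\cup\Top(S_v)\cup\Top(S_f),$$
so that $|E|\le3K$. It suffices to find $\nu,\nu'$ for which (\ref{eq:box}) gives the $j$th factor
of $Q(u,v)$ for every $j\notin E$. Such a campaign is either larger or smaller than $\tau$.

{\em Campaigns larger than $\tau$.} Suppose that $g>\tau$ occurs in an inner row, and let $i$ be
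the first such inner row. We show that $g\in E$. Put $j=\ell(i)$, so that $j\le\tau<g$ and
$j\notin S_i$. Let $y<i$ be any row containing $j$; there is at least one.
Property~4 gives $g\in S_y$, and Property~6 gives $j\in\Top(S_y)$. Since $g>j$, we obtain
$g\in\Top(S_y)$. Also $y\le u$, by the choice of $i$.
If $j=\tau$, we may take $y=f$. If $j<\tau$, then $j<\ell(u)$ and $j$ occurs in a row up to $u$.
Hence $j\in S_u$, and we may take $y=u$. In both cases $g\in E$.
So every $g>\tau$ outside $E$ has the factor $\{0\}$, as in (\ref{eq:box}).

{\em Campaigns smaller than $\tau$.} Let $D=\{j<\tau: j\notin E\}$, and let $j\in D$ and
$i\in\{u,v\}$. There are two cases.
\begin{itemize}
\item[(a)] If $j\in S_i$, then $j$ occurs in every row from $i$ on, by Property~6.
So $c_j\ge n+1-i$.
\item[(b)] If $j\notin S_i$, then $j$ occurs in no row up to $i$, because $j<\ell(i)$.
So $c_j<n+1-i$.
\end{itemize}
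Thus $b_j\ge n+1-i$ implies $j\in S_i$, and $b^j<n+1-i$ implies $j\notin S_i$.
The remaining members of $D$ satisfy $b_j<n+1-i\le b^j$, which is possible only for
$1\le i\le n$. Those in $S_i$ have $c_j>b_j$ by (a), and those outside $S_i$ have $c_j<b^j$ by
(b). By Property~5, the former are all larger than the latter.
Hence there are $\nu$ and $\nu'$ with
$$S_u\cap D=B(u,\nu)\cap D\qquad\text{and}\qquad S_v\cap D=B(v,\nu')\cap D.$$
By (a) and (b), a campaign $j\in D$ is closed exactly when $j\in S_v\setminus S_u$.
It occurs in all inner rows if $j\in S_u$, and in none if $j\notin S_v$.
This agrees with (\ref{eq:box}) and proves Property~8.

\subsection{Dynamic Programming\label{sec:dp}}
\noindent{\sc Proof of Theorem~\ref{thm:alg}}:
We compute a value $U(u,v,Q)$ for all $0\le u<v\le n+1$ and $Q\in\mathcal Q(u,v)$, in order of
increasing $v-u$. Set $U(u,u+1,Q)=0$ if $\boldsymbol{0}\in Q$, and $-\infty$ otherwise.
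For $v>u+1$, set
\begin{equation}\label{eq:dp}
U(u,v,Q)=\max\bigl\{U(u,i,Q')+r(|S|)\,w(S)+U(i,v,Q'')\bigr\}.
\end{equation}
The maximum is over $u<i<v$, $Q'\in\mathcal Q(u,i)$, $Q''\in\mathcal Q(i,v)$, and sets $S$ with
$Q'+\chi(S)+Q''\subseteq Q$. An empty maximum is $-\infty$.

For fixed $Q,Q',Q''$, the condition on $S$ is coordinatewise. Unless it is unsatisfiable, it makes
each campaign required, forbidden, or free. For each size, a best set consists of the required
campaigns and the heaviest free ones. So at most $k+1$ sets need to be compared, and the whole
table takes $(nk)^{O(K)}$ operations.

By induction, every finite value $U(u,v,Q)$ is the fitness of some $v-u-1$ rows whose column sums
lie in $Q$, and these rows can be recovered from the table. By Properties~7 and~8 and induction
over the children, $U(u,v,Q(u,v))$ is at least the fitness of the inner rows of $M^*$ for every
segment $(u,v)$. Hence the entry for $(0,n+1)$ and the box $\prod_j[b_j,b^j]$ yields a feasible
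matrix whose fitness is at least $F(M^*)$. This proves the first assertion.

A fixed steep function satisfies (\ref{eq:steep}) for some constant $K$ and all $k$.
If it is efficiently computable, run (\ref{eq:dp}) with nonnegative binary approximations
$\tilde r(h)$ whose errors are at most $2^{-L-1}/(1+n\sum_jw_j)$. All numbers then have polynomial
length, and the approximate fitness $\tilde F$ differs from $F$ by at most $2^{-L-1}$.
The two inductions apply to $\tilde F$ with the same matrix $M^*$, so the output $M$ has
$\tilde F(M)\ge\tilde F(M^*)$. Therefore $F(M)\ge F(M^*)-2^{-L}$.\\
Q.E.D.

\subsection{The Threshold}
\begin{Cor}
Fix positive rationals $\lambda$ and $a$. For $r(h)=\exp(-\lambda(h-1)^a)$, the problem
{\em IMCAP}$(r)$ is strongly NP-hard if $a<1$ and is solvable in polynomial time if $a\ge1$.
For $r(h)=h^{-a}$, it is strongly NP-hard for every $a$.
\end{Cor}

\noindent{\sc Proof}:
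These functions are efficiently computable. For the first family,
$\delta_h=\int_{h-1}^h\varphi(x)\,dx$ with $\varphi(x)=\lambda ax^{a-1}\exp(-\lambda x^a)$.
For $h\ge2$, the ratio $\delta_{h+1}/\delta_h$ lies between the extreme values of
$\varphi(x+1)/\varphi(x)$ on $[h-1,h]$. Moreover,
$$(\ln\varphi)'(x)=\frac{a-1}{x}-\lambda ax^{a-1}.$$
If $a\ge1$, this is at most $-\lambda/2$ for large $x$, so $r$ is steep.
If $a<1$, its absolute value is $O(x^{a-1})$. The sum in (\ref{eq:gentle}) is then $O(H^a)$, so
$r$ is gentle. For $r(h)=h^{-a}$, the same argument with $\varphi(x)=a(x+1)^{-a-1}$ bounds the sum
by $O(\log H)$. Theorems~\ref{thm:gentle} and~\ref{thm:alg} now apply.\\
Q.E.D.

\medskip
The bound $\kappa H^{1-\varepsilon}$ in (\ref{eq:gentle}) cannot be relaxed to $o(H)$ in
Theorem~\ref{thm:gentle}, unless every problem in NP has a quasipolynomial-time algorithm.
To see this, let $\delta_h$ be proportional to $\exp(-h/\ln(h+2))$ and let
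$r(h)=\sum_{y\ge h}\delta_y$, with $r(1)=1$. The sum in (\ref{eq:gentle}) is $O(H/\log H)$.
On the other hand, (\ref{eq:steep}) holds with $K=O(\log k)$, so the algorithm solves IMCAP$(r)$
in quasipolynomial time.

\section{Concluding Remarks\label{sec:con}}
The NP-completeness theorem of \cite{KY09} holds without personalized preferences, personalized
or nonmonotone response functions, or large numbers. For identical customers, the hardness extends
to every fixed gentle function. Unless P${}={}$NP, it extends to no steep, efficiently computable
function. In particular, a Gaussian response and a power-law response give problems of different
complexity.

Several questions remain. We have not classified all functions that are neither steep nor gentle,
such as those with strongly oscillating decrements. Theorem~\ref{thm:gentle}, unlike
Theorem~\ref{thm:lin}, uses the lower bounds. Some use of them is unavoidable, since for
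$r(h)=1/h$ and $\boldsymbol{b_*}=\boldsymbol{0}$ it is optimal to give each customer at most one
campaign. Finally, the exponent in Theorem~\ref{thm:alg} is too large for practical use. It would
be interesting to reduce it, and to decide whether steep functions remain tractable for a fixed
number of customer types.

\begin{thebibliography}{99}
\bibitem{COR85} A.~K. Chakravarty, J.~B. Orlin, and U.~G. Rothblum.
Consecutive optimizers for a partitioning problem with applications to optimal inventory groupings
for joint replenishment. {\em Operations Research}, 33:820--834, 1985.

\bibitem{Cor88} G.~Cornu\'ejols. General factors of graphs.
{\em Journal of Combinatorial Theory, Series B}, 45:185--198, 1988.

\bibitem{DehC08} S.~Dehuri and S.-B. Cho.
A novel particle swarm optimization for multiple campaigns assignment problem.
In {\em International Conference on Soft Computing as Transdisciplinary Science and Technology},
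2008.

\bibitem{DLMO18} A.~Deza, A.~Levin, S.~M. Meesum, and S.~Onn.
Optimization over degree sequences.
{\em SIAM Journal on Discrete Mathematics}, 32:2067--2079, 2018.

\bibitem{GJ79} M.~R. Garey and D.~S. Johnson.
{\em Computers and Intractability: A Guide to the Theory of NP-Completeness}. Freeman, 1979.

\bibitem{KM06} Y.-H. Kim and B.-R. Moon. Multicampaign assignment problem.
{\em IEEE Transactions on Knowledge and Data Engineering}, 18(3):405--414, 2006.

\bibitem{KY09} Y.-H. Kim and Y.~Yoon.
A note on mathematical modelling of practical multicampaign assignment and its computational
complexity. arXiv:0906.5475, 2009.

\bibitem{KYM08} Y.-H. Kim, Y.~Yoon, and B.-R. Moon.
A Lagrangian approach for multiple personalized campaigns.
{\em IEEE Transactions on Knowledge and Data Engineering}, 20(3):383--396, 2008.

\bibitem{KO21} M.~Kouteck\'y and S.~Onn. Uniform and monotone line sum optimization.
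arXiv:2011.09932, 2020.

\bibitem{Onn21} S.~Onn. On line sum optimization.
{\em Linear Algebra and its Applications}, 610:474--479, 2021.

\bibitem{Onn26} S.~Onn. Line sum optimization is hard. arXiv:2612.26553, 2026.

\bibitem{Vui80} J.~Vuillemin. A unifying look at data structures.
{\em Communications of the ACM}, 23(4):229--239, 1980.
\end{thebibliography}

\end{document}
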